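# A Single-User Proof of the Capacity Theorems for Physically Degraded Channels with Causal State Information

Claude

*Autonomous unpublished manuscript*

*Abstract*— Sigurjónsson and Kim determined the capacity of physically degraded broadcast and relay channels with finite alphabets and an i.i.d. state known causally at every encoder. We prove both theorems in full, using no coding result beyond the single-user random coding theorem. The relay code consists of two independent single-user codebooks, and the relay forwards the running sum of the messages. There are no bins, conditionally generated codebooks, or typical sets, and each decision uses one block. We also recover their inner bound for the multiple access channel, and show by example that their outer bound for that channel needs a correction.

## I. INTRODUCTION

Shannon [1] found that a transmitter which learns the channel state causally should code over *strategies*, that is, maps $T$ from states to inputs. The capacity is $\max_{p(t)} I(T;Y)$. Sigurjónsson and Kim [2] carried this result over to physically degraded broadcast and relay channels, the broadcast case being due independently to Steinberg [3]. We show that both extensions follow from single-user arguments, which we give first.

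Throughout, alphabets are finite, the state is i.i.d. with law $p(s)$, and the channel is memoryless. Messages are independent and uniform, error probabilities are averaged over them, and capacity regions are closed by definition. A message of rate zero needs no decoding. Logarithms are binary.

*Lemma 1 (random coding):* Let $0\le R<I(A;Z)$ and $M=\lceil 2^{nR}\rceil$. Let $A^n[m]$, $m\in\mathbb Z_M$, be codewords, each with i.i.d. letters of law $p(a)$. Suppose that the pairs $(A_i[w],Z_i)$ are i.i.d. with law $p(a,z)$, and that every other codeword is independent of $Z^n$. Then maximum likelihood decoding returns $w$, except with probability at most some $\eta_n\to0$ that depends only on $R$ and $p(a,z)$.

*Proof:* The decoder maximizes $L(m)=\prod_i p(Z_i|A_i[m])/p(Z_i)$. For $m\ne w$ we have $\mathsf E L(m)=1$. By Markov's inequality and the union bound, the probability that some such $L(m)$ reaches $nM$ is at most $1/n$. By the law of large numbers, $\frac1n\log L(w)\to I(A;Z)>R$ in probability, so $L(w)>nM$ with probability tending to one. ∎

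Strategies also remove the dependence within a pair $(U,V)$. Independently of $V$, draw a random map $A$ by choosing each value $A(v)$ according to $p(u|v)$. Then $(A(V),V)$ has the law of $(U,V)$, so we may take

$$U=A(V),\qquad A\text{ independent of }V. \tag{1}$$

Because $U$ is a function of $(A,V)$, every $Z$ satisfies

$$I(A;V,Z)\ge I(U;Z|V),\qquad I(A,V;Z)\ge I(U,V;Z). \tag{2}$$

For the converses, note that every code already uses strategies. Let $\mathbf Y_i$ be the tuple of all outputs at time $i$, and let $F_i$ consist of all messages together with $(S^{i-1},\mathbf Y^{i-1})$. The inputs at time $i$ are functions of $(F_i,S_i)$. Hence they equal $\mathbf T_i(S_i)$ for a tuple of strategies $\mathbf T_i$ determined by $F_i$.

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $F=(Q,F_Q)$, and omit the time index on other variables when it is $Q$. Since the state and the channel are memoryless,

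$$p(s,\mathbf y\,|\,F)=p(s)\,p(\mathbf y\,|\,\mathbf T(s),s). \tag{3}$$

In particular, $S$ is independent of $F$, and $F\to\mathbf T\to(S,\mathbf Y)$ is a Markov chain.

*Lemma 2 (converse):* Let $Z_i$ consist of some fixed components of $(S_i,\mathbf Y_i)$. Suppose that, along a sequence of codes, a message $W$ of rate $R$ can be decoded from $Z^n$ with vanishing error probability. Let $W'$ be another message or a constant, and put $G=(Q,W',Z^{Q-1})$. Then, for any function $D$ of $G$,

$$R-o(1)\le I(W,G;Z|D)\le I(\mathbf T;Z|D).$$

*Proof:* Fano's inequality and the chain rule give

$$R-o(1)\le\tfrac1n I(W;Z^n|W')=I(W;Z|G)\le I(W,G;Z|D).$$

The second inequality of the lemma is data processing, since $W,G,D$ are functions of $F$ and $F\to\mathbf T\to Z$. ∎

When we apply Lemma 2, $W'$ and $D$ are constants unless we specify them.

These tools are known. The proof of Lemma 1 is Shannon's threshold argument [4], and (1) is the functional representation lemma [5, App. B]. Converses in terms of strategies go back to [1], and Kramer [6] develops them into a cut-set bound for networks. Our relay and multiple access converses are instances of that bound. For the broadcast channel we use Cover's original scheme with independent codebooks [7], [8], and the auxiliary variable of El Gamal's feedback converse [9].

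The main simplification is in the relay code. The proof in [2] follows Cover and El Gamal [10], with a conditionally generated codebook, random bins, an auxiliary rate, and three decoding steps. The shortest alternatives we know avoid the bins:

- Backward decoding [11], [5, Ch. 16] uses a conditionally generated codeword for each of the $M^2$ message pairs, and a conditional packing estimate.
- Sliding-window decoding [12], [13] uses different codebooks in adjacent blocks, and a decoder that combines two blocks.

We decode backward, but index the relay's codeword by the running sum of the messages. Two ordinary codebooks of $M$ words then suffice, and each decoding step is Lemma 1 applied to one block. Adding message indices is familiar from network coding, but we have not seen it used for this purpose.

Sections II and III prove the two capacity theorems. Section IV, which is not needed for them, treats the multiple access channel.

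## II. DEGRADED BROADCAST CHANNELS

*Definition 1:* A physically degraded broadcast channel with state has transition law

$$p(y_1,y_2|x,s)=p(y_1|x,s)\,p(y_2|y_1).$$

The transmitter sends $X_i(W_1,W_2,S^i)$, and receiver $k$ estimates $W_k$ from $Y_k^n$.

*Theorem 1 ([2], [3]):* The capacity region of this channel consists of the nonnegative pairs $(R_1,R_2)$ such that

$$R_1\le I(U_1;Y_1|U_2),\qquad R_2\le I(U_2;Y_2) \tag{4}$$

for some finite-valued $(U_1,U_2)$ independent of $S$ and some $X=f(U_1,U_2,S)$.

*Proof:* For achievability, fix $p(u_1,u_2)$ and $f$, and let each nonzero rate satisfy its bound in (4) strictly. Write $V=U_2$ and $U_1=A(V)$ as in (1).

*Codebook Generation.* Draw $\lceil2^{nR_1}\rceil$ words $A^n[w_1]$ and $\lceil2^{nR_2}\rceil$ words $V^n[w_2]$. All letters are independent, with laws $p(a)$ and $p(v)$.

*Encoding.* If the two selected words have letters $a$ and $v$ at time $i$, send $f(a(v),v,S_i)$.

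*Decoding.* Both receivers find $w_2$ by Lemma 1, because $R_2<I(V;Y_2)\le I(V;Y_1)$. Receiver 1 then knows $V^n[w_2]$. It finds $w_1$ by Lemma 1 with $Z=(V,Y_1)$, because $R_1<I(A;V,Y_1)$ by (2). The error probability averaged over the codebooks tends to zero, so good codebooks exist.

For the converse, let $T$ be the transmitter's strategy at time $Q$, and set

$$U_1=T,\qquad U_2=(Q,W_2,Y_1^{Q-1},Y_2^{Q-1}).$$

By (3), this pair has the required form, with $X=U_1(S)$. Apply Lemma 2 to $W_1$ with $Z=(Y_1,Y_2)$, $W'=W_2$, $D=U_2$, and to $W_2$ with $Z=Y_2$:

$$\begin{aligned}
R_1-o(1)&\le I(T;Y_1,Y_2|U_2)=I(U_1;Y_1|U_2),\\
R_2-o(1)&\le I(W_2,Q,Y_2^{Q-1};Y_2)\le I(U_2;Y_2).
\end{aligned}$$

The equality holds by degradedness.

To pass to the limit we bound the alphabet of $U_2$, a step not written out in [2]. The variable $U_1$ takes at most $K=|\mathcal X|^{|\mathcal S|}$ values, and its law determines $H(Y_2)$. Both bounds in (4) are therefore determined by the average over $u$ of the vectors

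$$\big(p_{U_1|U_2}(\cdot|u),\ I(U_1;Y_1|U_2=u),\ H(Y_2|U_2=u)\big).$$

These lie in an affine space of dimension $K+1$. By Carathéodory's theorem, some distribution on at most $K+2$ values of $u$ gives the same average. With these fixed alphabets and $X=U_1(S)$, the laws $p(u_1,u_2)$ form a compact set on which both bounds are continuous. The union of their regions (4) is thus closed, and so contains the capacity region. ∎

## III. PHYSICALLY DEGRADED RELAY CHANNELS

*Definition 2:* A physically degraded relay channel with state has transition law

$$p(y,y_1|x,x_1,s)=p(y_1|x,x_1,s)\,p(y|y_1,x_1,s).$$

The transmitter sends $X_i(W,S^i)$, the relay sends $X_{1i}(Y_1^{i-1},S^i)$, and the receiver estimates $W$ from $Y^n$.

*Theorem 2 ([2]):* The capacity of this channel is

$$C=\max\ \min\{I(U,U_1;Y),\ I(U;Y_1|U_1,S)\}, \tag{5}$$

where the maximum is over finite-valued $(U,U_1)$ independent of $S$ and over inputs $X=f(U,S)$, $X_1=f_1(U_1,S)$.

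*Proof:* For achievability, fix $p(u,u_1)$, $f$ and $f_1$, and take $R$ below the minimum in (5). Write $V=U_1$ and $U=A(V)$ as in (1), and let $M=\lceil2^{nR}\rceil$.

*Codebook Generation.* Draw words $A^n[m]$ and $V^n[m]$ for $m\in\mathbb Z_M$. All letters are independent, with laws $p(a)$ and $p(v)$.

*Encoding.* We send $w_1,\dots,w_{B-1}\in\mathbb Z_M$ in $B$ blocks of length $n$. Append the check symbol $w_B=-(w_1+\dots+w_{B-1})$, and form the running sums

$$\sigma_b=w_1+\dots+w_b \pmod M,\qquad\text{so that }\sigma_0=\sigma_B=0.$$

Block $b$ uses the words $A^n[w_b]$ and $V^n[\sigma_{b-1}]$. When their current letters are $a$ and $v$ and the state is $s$, the transmitter sends $f(a(v),s)$ and the relay sends $f_1(v,s)$. The relay uses its own estimate of $\sigma_{b-1}$.

*Decoding.* Both decoders use the rule of Lemma 1.

1) The relay works forward from $\sigma_0=0$. Knowing $\sigma_{b-1}$, it has the letters $(V,S,Y_1)$ of block $b$. From these it decodes $w_b$ in the codebook $\{A^n[m]\}$, and sets $\sigma_b=\sigma_{b-1}+w_b$.

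2) The receiver works backward from $\sigma_B=0$. Knowing $\sigma_b$, it decodes $w_b$ from its outputs in block $b$, using the codebook of pairs
$$\big(A^n[m],\,V^n[\sigma_b-m]\big),\qquad m\in\mathbb Z_M. \tag{6}$$
It then sets $\sigma_{b-1}=\sigma_b-w_b$.

*Probability of Error.* Fix the messages. Consider first an ideal system in which, for each block $b$, the relay is given the true $\sigma_{b-1}$ and the receiver the true $\sigma_b$. The letters $(A,V,S,Y_1,Y)$ of block $b$ are then i.i.d., and are independent of all words other than $A^n[w_b]$ and $V^n[\sigma_{b-1}]$.

Lemma 1 applies to step 1 with $Z=(V,S,Y_1)$, since by (2)

$$R<I(U;Y_1|V,S)\le I(U;S,Y_1|V)\le I(A;V,S,Y_1).$$

In step 2, $m\ne w_b$ implies $\sigma_b-m\ne\sigma_{b-1}$. So *both* words of every wrong pair in (6) are unused in block $b$. Lemma 1 therefore applies with code letter $(A,V)$ and $Z=Y$, since by (2)

$$R<I(U,V;Y)\le I(A,V;Y).$$

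By the union bound, all $2B$ decisions are correct with probability tending to one, uniformly in the messages. Any outcome on which they are all correct has the same probability in the real system, because by induction on $b$ the relay makes the same transmissions. On such an outcome the real receiver recovers $w_B,\dots,w_1$ in turn. Averaging over the messages and fixing good codebooks shows that $R(B-1)/B$ is achievable. Now let $B\to\infty$.

For the converse, let $T$ and $T_1$ be the strategies of the transmitter and the relay at time $Q$. Apply Lemma 2 first with $Z=Y$, and then with $Z=(S,Y_1,Y)$ and $D=T_1$. The second choice is allowed because $T_1$ is a function of $(Q,S^{Q-1},Y_1^{Q-1})$. We obtain

$$\begin{aligned}
R-o(1)&\le I(T,T_1;Y),\\
R-o(1)&\le I(T;S,Y_1,Y|T_1)=I(T;Y_1|T_1,S).
\end{aligned}$$

For the equality, (3) gives $I(T;S|T_1)=0$, and (3) with degradedness gives $I(T;Y|T_1,S,Y_1)=0$.

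By (3), the pair $(U,U_1)=(T,T_1)$ is admissible in (5), with $X=U(S)$ and $X_1=U_1(S)$. Its alphabet does not depend on $n$. The minimum in (5) is continuous in the law on this alphabet, so it attains a largest value $C^*$ there, and we have shown $C\le C^*$. By achievability, no admissible choice gives a value above $C$. Hence the maximum in (5) exists and equals $C$. ∎

The running sum is what lets independent codebooks work. If block $b$ used $A^n[w_b]$ and $V^n[w_{b-1}]$, a backward decoder would compare pairs that share their first word, and Lemma 1 would give only $R<I(V;Y|A)$.

## IV. MULTIPLE ACCESS CHANNELS

*Definition 3:* A multiple access channel with state has transition law $p(y|x_1,x_2,s)$. Transmitter $k$ sends $X_{ki}(W_k,S^i)$, and the receiver estimates both messages from $Y^n$.

For finite-valued $(U_1,U_2)$ independent of $S$ and $X_k=f_k(U_k,S)$, consider the inequalities

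$$R_1\le I(U_1;Y|U_2),\quad R_2\le I(U_2;Y|U_1),\quad R_1+R_2\le I(U_1,U_2;Y). \tag{7}$$

*Theorem 3:* The capacity region contains the convex hull of the rate pairs that satisfy (7) with $U_1$ and $U_2$ independent. Every pair in the capacity region satisfies, for some possibly dependent $U_1$ and $U_2$,

$$R_1\le I(U_1;Y|U_2,S),\quad R_2\le I(U_2;Y|U_1,S),\quad R_1+R_2\le I(U_1,U_2;Y).$$

*Proof:* Draw independent codebooks for $U_1$ and $U_2$. Decode $w_2$ by Lemma 1 with $Z=Y$, and then $w_1$ with $Z=(U_2,Y)$. This achieves the corner $(I(U_1;Y|U_2),I(U_2;Y))$ of (7). Symmetry and time sharing give the inner bound.

For the outer bound, let $U_k=T_k$ be the strategy of transmitter $k$ at time $Q$. Lemma 2 with $W=W_1$, $W'=W_2$, $Z=(S,Y)$ and $D=T_2$ gives the first inequality up to $o(1)$. The second is symmetric, and the third follows with $W=(W_1,W_2)$ and $Z=Y$. The strategy alphabets are fixed, so compactness removes the $o(1)$ terms. ∎

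The inner bound is that of [2, Theorem 3]. The outer bound stated there without proof, and quoted in [6, Remark 28], is the convex hull of (7) over dependent $U_1,U_2$. It does not hold in general, because one transmitter can describe past states to the receiver. Lapidoth and Steinberg [14] used this mechanism to improve on the inner bound.

*Example:* Let $S$ be a fair bit, $X_1\in\{0,1\}$ and $X_2\in\{0,1\}^3$. Let $Y=(SX_1,Y')$, where $Y'$ is $X_2$ erased independently with probability $1/2$. The erasure link has capacity $3/2>1$, so transmitter 2 can reliably deliver the states of each block during the next one. Transmitter 1 then has a binary erasure channel of capacity $1/2$. Thus $(1/2,0)$ lies in the capacity region.

Now take any $U_1,U_2$ in (7), and condition on whether $Y'$ is erased. If it is not, the information is at most $I(U_1;SX_1,S|U_2)\le H(SX_1|S)\le\frac12$. If it is, only the Z-channel from $f_1(U_1,1)$ to $SX_1$ remains, and its capacity is $\log\frac54$. Hence

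$$I(U_1;Y|U_2)\le\tfrac14+\tfrac12\log\tfrac54<0.42,$$

and $(1/2,0)$ lies outside the convex hull of (7).

## V. CONCLUDING REMARKS

Both capacity theorems come from using Shannon's strategies twice: once to absorb the channel state, and once to absorb the dependence between two code letters. In the relay channel, the running sum then turns each block into a single-user problem for each decoder. The converses of Theorems 1 and 2 remain valid when the encoders see all past outputs, so these two capacity formulas also hold with feedback.
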